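\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\voren}{\operatorname{voren}}

\title{Two Nearest Enemies are Enough!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Nearest-neighbor condensation} asks for a small subset of a labeled
point set that still classifies the whole set correctly. Flores-Velazco proved
that FCNN, a standard heuristic for this task, can select $\Omega(\kappa/\xi)$
points for any $0<\xi<1$, where $\kappa$ counts the points that are the nearest
enemy of some other point.

We give a short proof of this theorem. The training set is a spiral in $\RE^3$
and two points on its axis, together with their reflections through the origin.
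A single inner product formula governs the entire run of the algorithm. The
conclusion is also stronger: with two classes and $\kappa=2$, FCNN keeps all but
four points, however it chooses its representatives. Hence no function of
$\kappa$ bounds the size of its output.
\end{abstract}

\section{Introduction}

A \emph{training set} is a finite set $P\subset\RE^d$ whose points are divided
into \emph{classes}. The \emph{nearest-neighbor rule} predicts the class of a
query by looking up the closest stored point. Its cost grows with the number of
stored points, so one would like to discard most of $P$ beforehand. Choosing
what to keep is the problem of \emph{nearest-neighbor condensation}.

\paragraph{Related work.}
A subset $R\subseteq P$ \emph{misclassifies} a point of $P$ if that point and
its nearest neighbor in $R$ lie in different classes. Following
Hart~\cite{hart}, $R$ is \emph{consistent} if it misclassifies no point of $P$.
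Finding a smallest consistent subset is NP-hard~\cite{wilfong}, and in practice
one uses heuristics such as Angiulli's FCNN~\cite{angiulli}.

Flores-Velazco and Mount~\cite{fm} measured such heuristics against the number
$\kappa$ of nearest-enemy points, defined below. They showed that their
algorithm RSS selects $O(\kappa)$ points in any fixed dimension, and conjectured
the same for FCNN. Flores-Velazco~\cite[Theorem~1]{fv} refuted the conjecture:
for every $0<\xi<1$, there is a training set in $\RE^3$ with a constant number
of classes on which FCNN selects $\Omega(\kappa/\xi)$ points. The same paper
introduces a variant, SFCNN, and bounds its output by a packing argument.

The proof of the lower bound in~\cite{fv} is the only one we know of. It uses
eleven classes and stacks three kinds of gadgets. One starts the process, a
second repeatedly doubles the number of points selected per iteration, and a
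third sustains that rate while creating few nearest enemies. A further set of
distant points fixes the centroids. The result has $\kappa=\Theta(1/\xi)$, and
about $\kappa^2$ points are selected.

We borrow two ideas. Steering the centroids with distant points comes
from~\cite{fm,fv}. The directions along our spiral are a variant of Lov\'asz's
``umbrella''~\cite{lovasz}, in the form used for odd cycles (see~\cite{knuth}),
opened slightly past the position where consecutive vectors are orthogonal.

\paragraph{Contributions.}
We reprove the lower bound of~\cite{fv} by a different mechanism, in the same
dimension and without using any earlier result.
\begin{itemize}
  \item The proof has no gadgets and no phases. Every iteration does the same
  thing: it selects the next pair of opposite points.
  \item It needs only two classes and two nearest-enemy points, and works for
  every choice of representatives. So it also excludes bounds such as
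  $O(\kappa^2)$ or $2^{O(\kappa)}$, which the earlier example allows.
\end{itemize}
Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:more} extends
it to every even $\kappa$ and compares FCNN with other algorithms on the example.

\paragraph{Preliminaries.}
Two points of $P$ are \emph{enemies} if their classes differ. We write $\kappa$
for the number of points that are the \emph{nearest enemy} of at least one point
of $P$. The \emph{centroid} of a class is the point of $P$ nearest to the mean
of that class. For $p\in R\subseteq P$, the set $\voren(p,R)$ consists of the
enemies of $p$ whose nearest neighbor in $R$ is $p$. Together, these sets
contain exactly the points that $R$ misclassifies. We write $|x|$ for the
Euclidean norm, and call the third coordinate of $x\in\RE^3$ its \emph{height}.

\section{Opposite Points Keep FCNN Busy}\label{sec:proof}

\begin{algorithm}[ht]
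\DontPrintSemicolon
\KwIn{A training set $P$}
$R\gets\emptyset$, \ $S\gets$ the centroids of the classes\;
\While{$S\neq\emptyset$}{
  $R\gets R\cup S$\;
  $S\gets$ one representative of each nonempty set $\voren(p,R)$, $p\in R$\;
}
\KwRet{$R$}
\caption{FCNN~\cite{angiulli}}\label{alg:fcnn}
\end{algorithm}

FCNN (Algorithm~\ref{alg:fcnn}) starts from the centroids and adds misclassified
points until none is left. The standard representative of $\voren(p,R)$ is its
point nearest to $p$. In our example these sets never have more than one point,
so there is no choice to make.

\begin{theorem}\label{thm:main}
For every integer $m\ge4$, there is a training set of $2m+4$ points in $\RE^3$,
with two classes and $\kappa=2$, on which FCNN selects exactly $2m$ points. In
particular, for any $0<\xi<1$, taking $m\ge1/\xi$ makes FCNN select at least
$\kappa/\xi$ points.
\end{theorem}

The idea is to let the blue class be the negative of the red class. A selected
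pair $\pm p$ then acts as a linear classifier, since
\begin{equation}\label{eq:side}
  |x-p|<|x+p| \iff x\cdot p>0 .
\end{equation}
We arrange a sequence of shrinking pairs so that, among the later pairs, each
one misclassifies only its successor. The two nearest-enemy points lie next to
the origin. Every pair classifies them correctly, so FCNN never selects them.

\paragraph{The training set.}
Let $\varphi=1/m$, $\theta=\pi+\varphi$ and $h=\sqrt{\cos2\varphi}$. For
$1\le i\le m$, put
\[
  u_i=(\cos i\theta,\ \sin i\theta,\ h), \qquad p_i=3^{-i}u_i .
\]
The red points are $p_1,\dots,p_m$, a near point $e=(0,0,\eps)$, and a far point
$f=(0,0,1/\eps)$. The blue points are their negatives. Here $\eps>0$ is
sufficiently small in terms of $m$, and all limits below are as $\eps\to0$ with
$m$ fixed. The map $x\mapsto-x$ exchanges the classes, so it suffices to check
each claim for the red one.

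With $k=|i-j|$, we have
\[
  u_i\cdot u_j=\cos2\varphi+(-1)^k\cos k\varphi .
\]
Both angles lie in $[0,1]$, where the cosine is positive and decreasing, and
$\cos2\varphi\ge1-2\varphi^2\ge7/8$. Therefore
\begin{equation}\label{eq:sign}
  -\tfrac18<u_i\cdot u_j<0 \ \text{ if } |i-j|=1,
  \qquad u_i\cdot u_j>0 \ \text{ otherwise.}
\end{equation}

\paragraph{The nearest-enemy points are $\pm e$.}
The point $-e$ is the highest blue point and lies directly below $e$ and $f$, so
it is their nearest enemy. For all $i$ and $j$, \eqref{eq:sign} gives
\[
  |p_i+p_j|^2-|p_i|^2
  =9^{-j}\bigl(|u_j|^2+2\cdot3^{j-i}\,u_i\cdot u_j\bigr)
  >9^{-j}\bigl(1-\tfrac68\bigr)>0 .
\]
Thus $p_i$ is strictly closer to the origin than to any $-p_j$. Since $-e$ tends
to the origin and $-f$ to infinity, the nearest enemy of $p_i$ is also $-e$.
Hence $\kappa=2$.

\paragraph{The centroids are $\pm p_1$.}
The mean $\mu$ of the red points satisfies $\eps\mu\to(0,0,1)/(m+2)$. For
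$x\in P\setminus\{\pm f\}$, it follows that
\[
  \eps\bigl(|\mu-x|^2-|\mu|^2\bigr)
  =\eps|x|^2-2\eps\mu\cdot x
  =-\frac{2\,\mathrm{height}(x)}{m+2}+o(1).
\]
So the highest of these points, $p_1$, is the closest of them to $\mu$, and
$|\mu-p_1|<|\mu|$. The points $\pm f$ are farther than $|\mu|$ from $\mu$,
because $|f|/|\mu|\to m+2>2$.

\paragraph{Each iteration selects the next pair.}
Let $R_t=\{\pm p_1,\dots,\pm p_t\}$. The first iteration selects $R_1$. Suppose
that the current subset is $R_t$, and consider a red point $x\notin R_t$.

If $x$ is $e$, $f$, or some $p_j$ with $j\ge t+2$, then $x\cdot p_i>0$ for all
$i\le t$. By~\eqref{eq:side}, each selected blue point $-p_i$ is farther from
$x$ than the selected red point $p_i$. So $x$ is classified correctly.

If $x=p_{t+1}$, then $x\cdot p_t<0$, so $x$ is closer to $-p_t$ than to $p_t$.
Its distance to $-p_t$ is at most $4|x|$, as $|p_t|=3|x|$. The points of
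$R_t\setminus\{\pm p_t\}$ have norm at least $9|x|$, and so are at distance at
least $8|x|$ from $x$. The nearest neighbor of $x$ in $R_t$ is therefore the
blue point $-p_t$.

For $t<m$, this shows that $\voren(-p_t,R_t)=\{p_{t+1}\}$, that
$\voren(p_t,R_t)=\{-p_{t+1}\}$, and that all other such sets are empty. The next
subset is thus $R_{t+1}$. For $t=m$ no point is misclassified, and FCNN returns
the $2m$ points of $R_m$. This proves Theorem~\ref{thm:main}.\qed

\section{More from the Same Spiral}\label{sec:more}

\paragraph{More enemies.}
The lower bound does not depend on $\kappa$ being small. Splitting $e$ into
several points raises $\kappa$ without changing the run of the algorithm.

\begin{theorem}\label{thm:kappa}
For every integer $s\ge1$ and every $0<\xi<1$, there is a training set in
$\RE^3$, with two classes and $\kappa=2s$, on which FCNN selects at least
$\kappa/\xi$ points.
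\end{theorem}

\begin{proof}
Take $m\ge\max(4,s/\xi)$. Replace $e$ by the red points
\[
  e_j=\eps\bigl(-\tfrac12\cos j\theta,\ -\tfrac12\sin j\theta,\ 1\bigr),
  \qquad 1\le j\le s,
\]
and $-e$ by their negatives. Since $h>1/2$, we have
$e_j\cdot u_i=\eps\bigl(h-\tfrac12\cos((i-j)\theta)\bigr)>0$. The arguments for
the centroids and the iterations therefore apply again, with $m+s+1$ red points
in place of $m+2$, and FCNN selects $2m\ge 2s/\xi$ points.

All the $e_j$ tend to the origin, so the nearest enemy of each $p_i$ and each
$e_i$ is one of the $-e_j$. The same holds for $f$: these points are at distance
$1/\eps+O(\eps)$ from it, and the other blue points are at distance at least
$1/\eps+3^{-m}h$. Finally, the $e_j$ have equal norms, and for $i\le s$ the
product $e_j\cdot u_i$ is smallest exactly when $j=i$. So $-e_i$ is the nearest
enemy of $p_i$, and $\kappa=2s$.
\end{proof}

\paragraph{Other algorithms.}
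The training set of Theorem~\ref{thm:main} is easy to condense. Every red point
is closer to $e$ than to its nearest enemy $-e$, and symmetrically for blue
points. Hence any subset containing $\pm e$ is consistent, and the optimum has
two points. RSS selects $O(1)$ points, by the bound of~\cite{fm} quoted above.

The variant SFCNN of~\cite{fv} moves only one point of $S$ into $R$ in line~3 of
Algorithm~\ref{alg:fcnn}. With the standard representatives, it selects three
points here. By symmetry we may assume that it starts with $p_1$, whose
representative is then its nearest enemy $-e$. Now all blue points are
classified correctly, while $e$ is not. So $-e$ selects its own nearest enemy
$e$, and the algorithm stops.

\paragraph{The margin.}
Let $\gamma$ be the least distance between enemies, divided by the diameter of
$P$. The lower bound stated in~\cite{fv} places no condition on $\gamma$, and we
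use this freedom: our example has $\gamma\le|p_m|/|p_1|=3^{1-m}$, whereas the
distances within the gadget stack of~\cite{fv} differ only by factors polynomial
in $1/\xi$. The spiral rules out every bound for FCNN in terms of $\kappa$
alone. It does not address bounds that also involve $\log(1/\gamma)$.

\end{document}
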